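# A Short Proof of Minimax Optimality for MR-UCB and MR-APE

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lee and Lim introduced two algorithms, MR-UCB and MR-APE, for stochastic multiarmed bandits whose rewards have a bounded $p$th moment, $1<p\le 2$. Their main result is that both have regret $O(K^{1-1/p}T^{1/p})$ with $K$ actions and $T$ rounds, although neither is given the moment bound. We give one short, self-contained proof for both algorithms. The difficulty is that their estimator rescales all past observations whenever a new one arrives. We show by convexity that a single product supermartingale controls the estimator at every sample size between $N$ and $2N$. The regret bound then follows from a geometric series, with no case analysis on the gaps. The proof also replaces an incorrect step in the published analysis and gives explicit constants.**

***Index Terms*— Heavy-tailed rewards, maximal inequality, minimax regret, multiarmed bandits (MABs).**

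## I. Introduction

In a stochastic multiarmed bandit (MAB), a learner chooses one of $K$ actions in each of $T$ rounds and sees only the reward of that action. Its regret is the expected reward it loses by not always choosing the best action. When the rewards are only assumed to have $p$th moment at most $\nu_p$, every algorithm has worst-case regret $\Omega(\nu_p^{1/p}K^{1-1/p}T^{1/p})$, as shown by Bubeck *et al.* [2].

Wei and Srivastava [4] attained this rate with an algorithm that is given $\nu_p$. Lee *et al.* [3] dispensed with $\nu_p$ at the cost of a factor $\ln K$. Lee and Lim [1] then proposed the minimax optimal robust upper confidence bound (MR-UCB) and its randomized version (MR-APE). Their main result [1, Ths. 5 and 7] gives the optimal order in $K$ and $T$ for both.

This article gives a simpler proof of that result, with the algorithms unchanged. The only probabilistic inequality we quote is Ville's inequality. The contributions are as follows.

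1) We prove a maximal inequality for the estimator of [3] in a few lines. It replaces the union bound of [1], which does not give the claimed rate.
2) We control underestimation and overestimation by the same series. The proof needs no ordering of the actions, no gap-dependent sample sizes, and no intermediate gap-dependent bound.
3) We treat both algorithms together. Randomization adds one term, which is bounded in expectation by a multiple of the bonus of the selected action.

The gap-dependent bounds [1, Ths. 4 and 6] are separate statements, which we neither use nor reprove.

## II. Background

Fix $p\in(1,2]$, let $q:=p/(p-1)\ge2$, and let $T\ge K$. The successive rewards $X_{a,1},X_{a,2},\dots$ of action $a$ are i.i.d. and independent of those of the other actions, with

$$\mathbb E X_{a,i}=r_a,\qquad \mathbb E|X_{a,i}|^p\le\nu_p. \tag{1}$$

Let $a_\star$ be an action with the largest mean $r_\star$, and put $\Delta_a:=r_\star-r_a$. If $a_t$ is the action selected in round $t$, the regret is $\mathcal R_T:=\sum_{t=1}^T\mathbb E\Delta_{a_t}$. We write $n_{t,a}$ for the number of selections of $a$ before round $t$, and $x^+:=\max(x,0)$.

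Ville's inequality [16] states that a nonnegative supermartingale $(L_n)$ with $L_0=1$ satisfies $\mathbb P(\sup_nL_n\ge y)\le1/y$ for every $y>0$.

### A. Minimax Analyses Under Light-Tailed Noise

Audibert and Bubeck [5] obtained regret $O(\sqrt{KT})$ with MOSS, whose bonus after $n$ samples involves $\ln(T/(Kn))$. They applied a maximal inequality on geometric blocks of sample sizes, a technique known as peeling. Bubeck and Liu [6], Ménard and Garivier [7], and Garivier *et al.* [8] streamlined such analyses by adding and subtracting the index and integrating its error above a threshold. We use both ideas, and our outline is closest to that of [8].

For randomized indices, Agrawal and Goyal [13] compared the rounds in which the best action is not optimistic with those in which it is. This comparison also appears in [1] and [14], and Lemma 5 below is a version of it.

### B. Robust Estimation Under Heavy-Tailed Noise

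Building on Catoni [9] and Cesa-Bianchi *et al.* [10], Lee *et al.* [3] defined the *$p$-robust estimator*

$$\hat r_a(n):=\frac{c}{n^{1/q}}\sum_{i=1}^n\psi_p\Big(\frac{X_{a,i}}{c\,n^{1/p}}\Big),\qquad \psi_p(x):=\operatorname{sgn}(x)\ln\big(1+|x|+b_p|x|^p\big). \tag{2}$$

Here $c>0$ is arbitrary. Written in terms of $q$, their constant is

$$b_p=\big[q\,(q-2)^{1-2/p}\big]^{-p/2}\quad(p<2),\qquad b_2=1/2.$$

Wang and Ramdas [11] and Bhatt *et al.* [12] combined influence functions of this kind with Ville's inequality. In their supermartingales, each observation keeps the scale it was first given. In (2), all the scales change with $n$. To our knowledge, the step that handles this change in Lemma 2 is new.

As in [1], minimax optimality refers to the order in $K$ and $T$. For the unavoidable cost of adapting to an unknown $\nu_p$, see Genalti and Metelli [15].

## III. Limitations of Existing Proofs

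### A. The Union Bound for MR-UCB

The proof in [1] bounds the probability of underestimating $r_\star$ by summing over all sample sizes. This leads to the integral

$$\int_0^\infty x\,e^{-\kappa x^{1/q}}\,dx=q\,\Gamma(2q)\,\kappa^{-2q},$$

where $\kappa$ is proportional to the size of the error. In [1, eqs. (43) and (73)], the power of $\kappa$ is given as $-q$. With the correct power, the bound in [1, eq. (78)] has order $T\Delta+K\Delta^{1-2q}$. Its minimum over $\Delta$ has order $T(K/T)^{1/(2q)}$, which is $K^{1/4}T^{3/4}$ when $p=2$. The analysis of MR-APE relies on the same step.

### B. The Analysis of Robust MOSS

The closest complete proof for heavy tails that we know is that of Wei and Srivastava [4]. It combines bias and variance estimates, a maximal Bennett inequality, peeling, and a sample-size threshold for each gap. Their algorithm uses $\nu_p$, holds its truncation level fixed on each geometric block, and enlarges its bonus to absorb the loss from peeling. MR-UCB does none of these things, so that proof does not cover it.

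## IV. Minimax Optimality for Heavy-Tailed Rewards

### A. MR-UCB and MR-APE

Both algorithms use the bonus

$$\beta(n):=\frac{c}{n^{1/q}}\max\Big(\ln\frac{T}{Kn},\,1\Big).$$

They first select each action once. In each round $t>K$, they select an action $a_t$ that maximizes

$$V_{t,a}:=\hat r_a(n_{t,a})+(1+\epsilon)\,\beta(n_{t,a})\,G_{t,a}. \tag{3}$$

For MR-APE, $\epsilon\ge0$ and the $G_{t,a}$ are independent copies of a random variable $G\in[-1,1]$, independent of the rewards. MR-UCB is the case $G=1$, $\epsilon=0$. Define

$$\gamma:=\mathbb P\Big(G\ge\frac1{1+\epsilon}\Big),\qquad \alpha:=\frac{\sqrt2\,b_p\nu_p}{c^p}.$$

We assume $\gamma>0$. For MR-UCB, $\gamma=1$.

### B. Theoretical Analysis

Dividing the rewards and the parameter $c$ by $c$ leaves the selected actions and $\alpha$ unchanged, and divides the regret by $c$. *We therefore take $c=1$ in the following decomposition and in all the lemmas.*

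Put $\ell:=e^{-\alpha}T/K$ and $h:=\ell^{-1/q}$. Then $Th=e^{\alpha/q}K^{1/q}T^{1/p}$, so we can afford a loss of order $h$ in every round. Define the excess error

$$D_a(n):=\big(|\hat r_a(n)-r_a|-\beta(n)-2qh\big)^+.$$

For $t>K$, let $B_t:=\beta(n_{t,a_t})$ be the bonus of the selected action. Let $U_t:=\hat r_{a_\star}(n_{t,a_\star})+\beta(n_{t,a_\star})$ be the unperturbed index of $a_\star$. The definition of $D_a$ and the bound $G\le1$ give

$$\begin{aligned}\Delta_{a_t}&=(r_\star-U_t)+(V_{t,a_t}-r_{a_t})+(U_t-V_{t,a_t})\\&\le4qh+\sup_nD_{a_\star}(n)+D_{a_t}(n_{t,a_t})+(2+\epsilon)B_t+(U_t-V_{t,a_t})^+.\end{aligned} \tag{4}$$

We bound these terms in turn.

*1) Estimation Error:* The first lemma moves a scale factor from outside $\psi_p$ into a linear expression. Its case $\lambda=1$ is the inequality underlying [3] and [9].

**Lemma 1:** For all $x\in\mathbb R$ and $\lambda\in[0,1]$,

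$$e^{\lambda\psi_p(x)}\le1+\lambda\big(x+b_p|x|^p\big).$$

Moreover, $b_p\ge\sqrt2-1$.

Choosing $\lambda$ proportional to $n^{1/p}$ cancels the changing scale in (2). This gives a maximal inequality.

**Lemma 2:** Let $\theta:=2^{-1/p}$. For every action $a$, integer $N\ge1$, and $x\in\mathbb R$,

$$\mathbb P\Big(\max_{N\le n<2N}n^{1/q}\,|\hat r_a(n)-r_a|\ge\alpha+x\Big)\le2e^{-\theta x}.$$

The factor $\theta$ in the exponent is harmless because $\theta>1/q$. Summing over $N=1,2,4,\dots$ therefore bounds both error terms in (4).

**Lemma 3:** For every action $a$,

$$\mathbb E\sup_{n\ge1}D_a(n)\le96h,\qquad \mathbb E\sum_{n\ge1}D_a(n)\le96\,\ell h.$$

Lemmas 1–3 are proved in Appendix A.

*2) Cost of Exploration:* The last two terms of (4) require no concentration inequality.

**Lemma 4:** On every trajectory, $\sum_{t=K+1}^TB_t\le7K^{1/q}T^{1/p}$.

**Lemma 5:** For every $t>K$,

$$\mathbb E(U_t-V_{t,a_t})^+\le(2+\epsilon)\,\frac{1-\gamma}{\gamma}\,\mathbb EB_t.$$

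Both are proved in Appendix B. Lemma 5 is needed only for MR-APE, since $V_{t,a_t}\ge U_t$ for MR-UCB.

*3) Gap-Independent Regret Bound:* It remains to sum (4).

**Theorem 1:** Under (1), for every $c>0$ and $T\ge K$, the rule (3) satisfies

$$\mathcal R_T\le c\Big[(8q+192)\,e^{\alpha/q}+\frac{7(2+\epsilon)}{\gamma}\Big]K^{1-1/p}\,T^{1/p}. \tag{5}$$

*Proof:* Take $c=1$. Each pair $(a,n)$ occurs at most once as $(a_t,n_{t,a_t})$, so

$$\sum_{t=K+1}^TD_{a_t}(n_{t,a_t})\le\sum_a\sum_{n\ge1}D_a(n).$$

Hence (4), Lemmas 3–5, and $K\ell\le T$ give

$$\sum_{t=K+1}^T\mathbb E\Delta_{a_t}\le(4q+96+96)\,Th+\frac{7(2+\epsilon)}{\gamma}K^{1/q}T^{1/p}.$$

The first $K$ rounds cost at most $2K\nu_p^{1/p}$. Since $b_p\ge\sqrt2-1$, we have $\nu_p^{1/p}\le1+\nu_p\le1+2\alpha\le2qe^{\alpha/q}$. As $K\le K^{1/q}T^{1/p}$, these rounds add at most $4qTh$. ∎

*4) Comparison With the Published Statements:* Theorem 1 contains both minimax theorems of [1].

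**Corollary 1 ([1, Ths. 5 and 7]):** Let $w:=b_p\nu_p/c^p$. MR-UCB satisfies

$$\mathcal R_T=O\big(c^qe^wK^{1-1/p}T^{1/p}\big). \tag{6}$$

If $\mathbb P(G<\frac1{1+\epsilon})/\mathbb P(G>\frac1{1+\epsilon})<M_\epsilon$ and $M_\epsilon^+:=\max(M_\epsilon,1)$, then MR-APE satisfies

$$\mathcal R_T=O\big(\max\big(M_\epsilon^+(2+\epsilon)^q,\;c^qe^w\big)K^{1-1/p}T^{1/p}\big). \tag{7}$$

The implied constants depend only on $p$ and $c$.

*Proof:* Since $q\ge2$, we have $\alpha/q\le w/\sqrt2\le w$. Thus (5) gives (6) with constant $(8q+206)c^{1-q}$. For MR-APE, $1/\gamma\le1+M_\epsilon\le2M_\epsilon^+$, so (5) gives (7) with constant $(8q+192)c^{1-q}+14c$. ∎

*Remark 1:* For $c\ge1$, the constant in (6) can be taken to depend on $p$ alone. No proof can achieve this for all $c$ and $\nu_p$. Multiplying $c$ and the rewards by $\lambda$ multiplies the regret by $\lambda$ and the right side of (6) by $\lambda^q$, and $\lambda$ may tend to zero. The prefactor $c$ in (5) scales correctly.

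*Remark 2:* Assumption (1) concerns the rewards, as in [1, Ths. 2 and 7], whereas [1, eq. (4)] bounds the moment of the centered noise. Corollary 1 also holds under that convention, with means in $[0,1]$ as in [3]. The $p$th moment of a reward is then at most $(1+\nu_p^{1/p})^p\le\sqrt2\,\nu_p+C_p$, where $C_p$ depends only on $p$. The exponent in (5) is therefore at most $w$ plus a constant depending on $p$ and $c$.

## V. Conclusion

MR-UCB and MR-APE attain the minimax rate stated by Lee and Lim. The changing scale of their estimator is handled by one application of convexity, after which Ville's inequality and a geometric series suffice. The same argument lowers the dependence on the moment bound from $e^{w}$ to $e^{\sqrt2\,w/q}$.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1:* By convexity, $e^{\lambda z}\le1-\lambda+\lambda e^z$, so it suffices to treat $\lambda=1$. For $x\ge0$, equality holds. For $x=-y<0$, the claim is $(1+b_py^p+y)(1+b_py^p-y)\ge1$, that is,

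$$2b_p\,y^{p-2}+b_p^2\,y^{2p-2}\ge1. \tag{8}$$

This is clear for $p=2$. For $p<2$, the arithmetic–geometric mean inequality with weights $2/q$ and $(q-2)/q$ bounds the left side from below by

$$\big(q\,b_p\,y^{p-2}\big)^{2/q}\Big(\frac{q\,b_p^2\,y^{2p-2}}{q-2}\Big)^{(q-2)/q}=q\,(q-2)^{1-2/p}\,b_p^{2/p}=1.$$

Taking $y=1$ in (8) gives $(1+b_p)^2\ge2$. ∎

*Proof of Lemma 2:* We drop the subscript $a$ and may assume $x>0$. Put

$$s:=(2N)^{-1/p},\qquad Y_i:=X_i+b_pN^{-1/q}|X_i|^p,\qquad \mu:=\mathbb EY_i.$$

Let $N\le n<2N$. Then $\lambda_n:=sn^{1/p}$ lies in $[\theta,1]$, and Lemma 1 gives, for every $i$,

$$\exp\big(\lambda_n\psi_p(X_i/n^{1/p})\big)\le1+s\big(X_i+b_pn^{-1/q}|X_i|^p\big)\le1+sY_i. \tag{9}$$

The right side does not depend on $n$. It is positive by (9), and its mean is $1+s\mu\le e^{s\mu}$. Hence

$$L_k:=\prod_{i=1}^k(1+sY_i)\,e^{-s\mu}$$

is a nonnegative supermartingale with $L_0=1$.

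Since $(n/N)^{1/q}\le\sqrt2$, we have $\mu\le r+\alpha n^{-1/q}$. Multiplying (9) over $i\le n$ and using $sn=\lambda_nn^{1/q}$, we obtain

$$\ln L_n\ge\lambda_nn^{1/q}\big(\hat r(n)-\mu\big)\ge\lambda_n\big[n^{1/q}(\hat r(n)-r)-\alpha\big].$$

If the bracket is at least $x$ for some $n\in[N,2N)$, then $\sup_kL_k\ge e^{\theta x}$. By Ville's inequality, this has probability at most $e^{-\theta x}$. Since $\psi_p$ is odd, the same argument applied to $-X_i$ bounds the lower deviation. ∎

*Proof of Lemma 3:* Let $N\in\{1,2,4,\dots\}$, and put

$$u:=N/\ell,\qquad d_N:=\mathbb E\max_{N\le n<2N}D_a(n).$$

For $N\le n<2N$,

$$n^{1/q}\big(\beta(n)+2qh\big)\ge\ln\frac{T}{2KN}+2qu^{1/q}=\alpha+x_N,\qquad x_N:=2qu^{1/q}-\ln(2u).$$

We integrate the tail bound of Lemma 2. Since $N^{-1/q}=hu^{-1/q}$ and $1/2\le\theta\le1$,

$$d_N\le N^{-1/q}\int_{x_N}^\infty2e^{-\theta x}\,dx\le8h\,u^{\theta-1/q}\,e^{-qu^{1/q}}.$$

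The exponent $\theta-1/q=2^{-1/p}+1/p-1$ increases with $1/p\in[1/2,1)$, so it lies between $1/5$ and $1/2$. Also, $y\ge2\ln y$ with $y=u^{1/q}$ gives $e^{-qu^{1/q}}\le u^{-2}$. Thus $d_N\le8hu^{1/5}$ for $u\le1$, and $u\,d_N\le8hu^{-1/2}$ for $u>1$. The values of $u$ form a geometric sequence of ratio $2$, so

$$\sum_N\max\Big(1,\frac N\ell\Big)\,d_N\le8h\Big(\frac1{1-2^{-1/5}}+\frac1{1-2^{-1/2}}\Big)\le96h.$$

Both claims follow, because $\mathbb E\sup_nD_a(n)\le\sum_Nd_N$ and $\mathbb E\sum_nD_a(n)\le\sum_NNd_N$. ∎

## Appendix B: Proofs of Lemmas 4 and 5

*Proof of Lemma 4:* Let $m:=T/K$. For $n>m$, we have $\beta(n)\le m^{-1/q}$. Each sample size $n\le m$ contributes at most once per action, and $x^{-1/q}(1+\ln(m/x))$ decreases on $(0,m]$. Therefore

$$\sum_{t=K+1}^TB_t\le Tm^{-1/q}+K\int_0^mx^{-1/q}\Big(1+\ln\frac mx\Big)dx=(1+p+p^2)\,K^{1/q}T^{1/p},$$

and $1+p+p^2\le7$. ∎

*Proof of Lemma 5:* Write $g:=1/(1+\epsilon)$, $G_\star:=G_{t,a_\star}$, $\beta_\star:=\beta(n_{t,a_\star})$, and

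$$W:=\beta_\star\,\mathbb I\big[V_{t,a}<U_t\text{ for all }a\ne a_\star\big].$$

We always have $V_{t,a_\star}\ge U_t-(2+\epsilon)\beta_\star$, and $V_{t,a_\star}\ge U_t$ when $G_\star\ge g$. Since $V_{t,a_t}$ is the largest index,

$$(U_t-V_{t,a_t})^+\le(2+\epsilon)\,W\,\mathbb I[G_\star<g].$$

If $W>0$ and $G_\star\ge g$, then $a_\star$ is the unique maximizer of (3). Hence

$$W\,\mathbb I[G_\star\ge g]\le B_t.$$

The variable $W$ is determined by the past and the other perturbations, so it is independent of $G_\star$. Taking expectations in the two displays gives

$$\mathbb E(U_t-V_{t,a_t})^+\le(2+\epsilon)(1-\gamma)\,\mathbb EW,\qquad \gamma\,\mathbb EW\le\mathbb EB_t,$$

which proves the lemma. ∎
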